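# Query and Randomness Efficient Zero-Order Convex Optimization: A Threshold at Nearly $d$ Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-order (ZO) methods minimize a function from its values alone, usually by probing it along random perturbations. In practice, the perturbations are expanded from a short seed and the values have finite precision. In this paper, we determine up to logarithmic factors how long the seed must be for Lipschitz convex minimization in dimension $d$, when the values carry small adversarial errors. We prove that an algorithm with $r\le d/\mathrm{polylog}(d)$ random bits needs $\tilde\Omega(d^2\min\{\varepsilon^{-2},d/(r+1)\})$ queries to reach accuracy $\varepsilon$. We also give an algorithm that attains the optimal $\tilde O(d\min\{\varepsilon^{-2},d\})$ queries with $\tilde O(d)$ random bits in total. At constant accuracy, the query complexity is therefore $\tilde\Theta(d^2)$, as it is with no randomness, until the seed has nearly $d$ bits. It then drops to $\tilde\Theta(d)$. The lower bound uses nested fixed points to merge the adversaries of exponentially many seeds into one convex function.

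## I. Introduction

ZO optimization is used when gradients are unavailable or costly. Its basic problem is to minimize a convex Lipschitz function over the unit ball of $\mathbb R^d$ from function values [1]. Two-point methods reach accuracy $\varepsilon$ with $O(d/\varepsilon^2)$ queries [2], [3]. The method of Lee, Sidford and Vempala uses $\tilde O(d^2)$ queries and tolerates inverse polynomial errors [4]. These methods draw a new $d$-dimensional random vector at every iteration. Large-scale implementations generate their perturbations from seeds instead, which saves memory [5] and, in federated learning, communication [6].

With unlimited randomness, the query complexity is now known. Zhang, Zhang, Qi and Lin proved that $\tilde\Omega(d\min\{\varepsilon^{-2},d\})$ queries are necessary, even with exact values [7]. Vempala proved a nearly quadratic bound for membership queries [8]. For deterministic methods with exact values, Kerger's lower bound [9] nearly matches Protasov's $\tilde O(d^2)$ algorithm [10]. Risteski and Li determined how large an error randomized methods can tolerate [11]. Deterministic and randomized methods have also been separated on nonconvex problems [12], [13]. None of these results says how many random bits a query-optimal method for the convex problem needs.

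In this paper, we show that the answer is $\tilde\Theta(d)$. The main difficulty is that a deterministic lower bound says little about seeds. Trying all seeds of length $r$ multiplies the number of queries by $2^r$, so a polynomial separation only yields $r=\Omega(\log d)$. To go further, we need one objective that defeats exponentially many runs. These runs interfere: answers that reveal little to each run may jointly determine a subgradient and rule out every hard objective. We therefore constrain the adversary of each run in advance by the distribution of what the other runs will ask and be told. This distribution depends on the constraint, and Brouwer's theorem resolves the circularity.

We build on several known ideas. Answering at upper quantiles and converting the remaining volume into width by Urysohn's inequality come from [9]. Revealing hidden directions one at a time goes back to [1]. Our averaging lemma adapts Knothe's proof of the Brunn–Minkowski inequality [14]. Our algorithm combines finite differences at a random point, as in [4], with the recycling of a long random string by short fresh seeds, as in [15]. Randomness for adaptive estimation is also studied in [16].

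The paper has three contributions. The first is a query lower bound for all algorithms with a short seed. The second is a query-optimal algorithm with $\tilde O(d)$ random bits at every accuracy. The third is the resulting threshold: at constant accuracy, seeds shorter than $d/\mathrm{polylog}(d)$ save at most logarithmic factors over determinism.

## II. System Model and Proposed Algorithm

### A. System Model

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. An algorithm draws a uniform seed $\xi\in\{0,1\}^r$ and is otherwise deterministic. It makes at most $Q$ adaptive queries $x_1,x_2,\ldots\in\mathbb B$ and outputs $\hat x\in\mathbb B$. Its computation and memory are unrestricted.

A *$\delta$-oracle* for $f$ is a map that assigns to every list of queries $(x_1,\dots,x_t)$ an answer $a_t$ with
$$|a_t-f(x_t)|\le\delta .$$
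The objective and the oracle are both fixed before the seed is drawn, and the oracle sees only the queries. The algorithm is *$\varepsilon$-accurate* if, for every $f$ and every $\delta$-oracle for $f$,
$$\mathbb P_\xi\big(f(\hat x)-\min_{\mathbb B}f\le\varepsilon\big)\ge 2/3 .$$

We write $\Lambda=\log(d/\delta)$ and $t_+=\max\{t,0\}$. Logarithms are natural unless indicated. The letters $c,C$ denote positive universal constants, and a tilde hides powers of $\Lambda$.

### B. Algorithm

The algorithm stores a table of perturbations that is cheap to generate. With high probability, at least half of its entries are good at every point of a net. A few fresh bits then select an entry at each attempt.

Let $\kappa=\varepsilon/10$ and $\mathcal C=(1-2\kappa)\mathbb B$. Let $\mathcal N\subset\mathcal C$ be a $\kappa$-net with at most $(3/\kappa)^d$ points. Choose a power of four $q\in[16d/\kappa,64d/\kappa]$, and set $h=\kappa/(q\sqrt d)$. With large enough constants, take
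$$H=\Theta(d\log(1/\varepsilon)),\qquad T=\Theta(\min\{\varepsilon^{-2},d\log(1/\varepsilon)\}),$$
where $H$ is a power of two.

The set $\{0,\dots,q-1\}^d$ has square cardinality, so it carries the $8$-regular Margulis expander [17]. The *outer method* is projected subgradient descent or the center-of-gravity method on $\mathcal C$, according to which term defines $T$.

**Algorithm 1: ZO minimization with a perturbation table**

1. Draw a random walk $z_1,\dots,z_H$ on the expander, from a uniform vertex.
2. For $t=1,\dots,T$:
   - Let $x_t$ be the iterate of the outer method and $x_t'$ a nearest point of $\mathcal N$.
   - Draw a fresh uniform index $j\le H$ and set $y=x_t'+hz_j$. Query $y$ and all $y\pm he_i$, obtaining $a^0$ and $a_i^\pm$.
   - Repeat the previous step until $\sum_i(a_i^++a_i^--2a^0)\le\kappa h$. Abort if the whole run needs more than $12T$ attempts.
   - Give $g_t=\big((a_i^+-a_i^-)/(2h)\big)_{i\le d}$ to the outer method.
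3. Query all iterates and output one with the smallest answer.

*Remark II.1.* The table works at all net points at once, so the iterates may depend on it arbitrarily. Only the indices must be fresh.

## III. Query and Randomness Overhead

### A. Comparison

The table summarizes the results of Section IV. Logarithmic factors are omitted, and $n_\varepsilon=\min\{\varepsilon^{-2},d\}$.

| Method | Queries | Random bits |
|---|---|---|
| Two-point method with fresh directions [3] | $d/\varepsilon^2$ | $d^2/\varepsilon^2$ |
| Lee–Sidford–Vempala [4] | $d^2$ | $d^2$ for its perturbations |
| Algorithm 1 | $d\,n_\varepsilon$ | $d$ |
| Deterministic variant | $d^2n_\varepsilon$ | $0$ |
| Lower bound for any method | $d^2\min\{\varepsilon^{-2},d/(r+1)\}$ | $r\le cd/\Lambda$ |

The last two rows match when $\varepsilon\ge\sqrt{r/d}$, and at every accuracy when $r$ is polylogarithmic. Otherwise they differ by a factor of at most $\tilde O(r)$. This gap does not affect the seed length needed for query optimality.

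### B. Scope

The lower bound covers every way of expanding a seed, including shift registers and stored tables. It is a worst-case statement. The hard objective may have $2^r\mathrm{poly}(d)$ affine pieces, so the bound does not rule out cryptographic generators for efficiently computable objectives.

Some error in the values is necessary for the bound, in view of [10]. Our proof also uses the fact that an error may depend on earlier queries.

## IV. Complexity Analysis

**Assumption IV.1.** The dimension exceeds a universal constant, $0<\delta\le\varepsilon\le1/32$, and $\Lambda\le c\sqrt d$.

*Example IV.2.* The choice $\varepsilon=1/32$ and $\delta=d^{-100}$ satisfies the assumption for large $d$, with $\Lambda=O(\log d)$.

Our main result is the following.

**Theorem IV.3.** *Let Assumption IV.1 hold. Suppose that an algorithm uses $r\le cd/\Lambda$ random bits and*
$$Q<c\,\frac{d^2}{\Lambda^3}\,\min\Big\{\frac1{\varepsilon^2},\frac d{r+\log d}\Big\}$$
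*queries. Then there are a convex $1$-Lipschitz function $f$ and a $\delta$-oracle for $f$ such that $f(\hat x)-\min_{\mathbb B}f>\varepsilon$ with probability at least $1-8/d$.*

*Proof:* See Appendices A, B and C-A.

*Proof sketch:* The adversary keeps a tree of distributions over affine functions. It answers an epoch of $k\approx d/\Lambda^2$ queries with one convex function, and then builds a large family of witnesses for each answer. This construction costs about $k\Lambda$ in entropy, but the cost accumulates only along branches of the tree. Each level works at twice the precision of its parent, so the depth is $O(\Lambda)$. About $d/\Lambda$ epochs can therefore be played.

When different seeds ask different queries, each group continues with its own adversary. A fixed point provides a common upper bound on their affine functions. Under this bound, independently chosen continuations are almost compatible. Finally, we choose all witnesses to decrease in a common hidden direction, take their maximum, and repeat with a new direction.

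We next state the upper bounds.

**Theorem IV.4.** *Let $0<\varepsilon\le 1/32$.*

1. *If $\delta\le c\varepsilon^3d^{-5/2}$, then Algorithm 1 is $\varepsilon$-accurate. It uses $O(dT)$ queries and $O(d\log(d/\varepsilon)\log(1/\varepsilon))$ random bits.*
2. *If $\delta\le(\varepsilon/d)^{C\log(1/\varepsilon)}$, then a deterministic algorithm is $\varepsilon$-accurate with $O(d^2T\log(1/\varepsilon))$ queries.*

*Proof:* See Appendix C-B.

**Corollary IV.5.** *Let Assumption IV.1 hold and let $1\le K<cd/\Lambda^3$. Every $\varepsilon$-accurate algorithm with $Q\le Kd\,n_\varepsilon$ satisfies*
$$r+\log d\ge\frac{cd}{K\Lambda^3}.$$
*In particular, if $\delta\le c\varepsilon^3d^{-5/2}$ and $\Lambda\le\mathrm{polylog}(d)$, then $\tilde\Theta(d)$ random bits are necessary and sufficient for $\tilde O(d\,n_\varepsilon)$ queries.*

*Proof:* The inequality is immediate if $r>cd/\Lambda$. Otherwise Theorem IV.3 applies. Its minimum cannot equal $\varepsilon^{-2}$, because $Q\le Kd/\varepsilon^2$. Hence $Kd^2\ge cd^3/(\Lambda^3(r+\log d))$. Sufficiency follows from Theorem IV.4. ∎

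## V. Conclusion

This paper studied the randomness needed for ZO convex optimization with inexact values. We showed that query optimality requires nearly $d$ random bits and that nearly $d$ bits suffice. Two questions remain open. The first is the query complexity below the threshold when $\varepsilon<\sqrt{r/d}$. The second is whether the lower bound persists when the error must be a function of the current query alone.

## Appendix A: Analysis of One Epoch

Throughout the lower bound, set
$$N=\frac{d^5}{\delta},\quad L=\Big\lceil\log_2\frac{16}\delta\Big\rceil,\quad k=\Big\lfloor\frac d{1000\log^2N}\Big\rfloor,\quad M=\Big\lfloor\frac d{1000\log N}\Big\rfloor .$$
The hypotheses of Theorem IV.3 give $k\ge1$, $r\le M/2$ and $2/N<2^{-L}\le\delta/16$.

**Data and caps.** A *data set* $P$ is a finite set of pairs $(x,a)$ with $x\in\mathbb B$ and $a\ge-1$. The *excess* of an affine function $\ell$ over $P$ is
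$$e_P(\ell)=\max_{(x,a)\in P}(\ell(x)-a)_+,\qquad e_\emptyset=0 .$$
A *cap* is a concave $1$-Lipschitz function $\varphi:\mathbb B\to[-2,0]$. The function $\langle w,\cdot\rangle+b$ *obeys* $\varphi$ if $b\le\varphi(w)$. Imposing data on a cap gives another cap,
$$(\varphi\wedge P)(w)=\min\Big\{\varphi(w),\ \min_{(x,a)\in P}\big(a-\langle w,x\rangle\big)\Big\}.$$

**Spread vectors.** A random vector $w$ is *$(A,\rho)$-spread* if it can be coupled with a vector $Z$ that has density at most $A/\mathrm{vol}(\mathbb B)$ and satisfies $\|Z-w\|\le\rho$. Reweighting the law of $w$ by a density at most $R$ leaves it $(RA,\rho)$-spread.

**Trees.** We use finite rooted trees $\mathcal T$ with root $0$. A node $v$ has a depth $i_v\le L+1$, a step $\tau_v=2^{-i_v}$, a finite probability space $(\Omega_v,\nu_v)$, and a slope map $w_v:\Omega_v\to\mathbb B$. It is *active* if $i_v\le L$. We write $\mathbb E_v$ for expectation under $\nu_v$.

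A node $v$ with parent $p$ also has a Markov kernel $K_v$ from $\Omega_v$ to $\Omega_p$ and a number $R_v$, with
$$w_v=K_vw_p,\qquad \nu_vK_v\le R_v\nu_p .$$
Thus $\mathbb E_vK_vY\le R_v\mathbb E_pY$ whenever $Y\ge0$. Terms involving a parent are omitted at the root.

A cap $\varphi$ determines random affine functions $\ell_v^\varphi=\langle w_v,\cdot\rangle+b_v^\varphi$, where
$$b_0^\varphi=\varphi(w_0),\qquad b_v^\varphi=\min\{\varphi(w_v),\,K_vb_p^\varphi+2\tau_v\}. \tag{1}$$
These functions obey $\varphi$. Their intercepts lie in $[-2,0]$, are nondecreasing in $\varphi$, and satisfy $|b_v^\varphi-b_v^\psi|\le\|\varphi-\psi\|_\infty$. Concavity of $\varphi$ gives
$$K_vb_p^\varphi\le b_v^\varphi\le K_vb_p^\varphi+2\tau_v. \tag{2}$$
We measure a change of cap by $D_v(\varphi,\psi)=\mathbb E_v[b_v^\varphi-b_v^\psi]$.

**States.** A *state* $(\mathcal T,\beta,\varphi)$ consists of a tree, budgets $\beta_v\in(0,N^{-3}]$ and a cap, such that
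$$R_v\beta_p\le N^{-4}\beta_v, \tag{3}$$
$$w_v\ \text{is}\ \big((5N)^{ki_v}\beta_v/\beta_0,\ (i_v+1)d^{-2}\big)\text{-spread}. \tag{4}$$
Multiplying all budgets by a common factor in $(0,1]$ preserves both conditions.

**Answers.** Fix a *floor* $F:\mathbb B\to[-1,\infty)$. A state answers the query $x$ by
$$a(x)=\max\Big\{F(x),\ \max_{v,s,\sigma}\big(\mathbb E_\sigma\ell_v^\varphi(x)-s\tau_v\big)\Big\}. \tag{5}$$
The inner maximum is over active nodes $v$, shifts $s\in\{0,1,2,3\}$, and probability measures $\sigma\le N^s\nu_v/\beta_v$.

The first lemma makes $k$ quantities almost constant while losing little spread. The second describes an epoch.

**Lemma A.1.** *Let $w$ be $(A,\rho)$-spread on a finite probability space $(\Omega,\sigma)$, and let $Y:\Omega\to[-3,1]^k$. There are a finite probability space $(\Omega',\nu')$ and a kernel $K$ from $\Omega'$ to $\Omega$ such that $\nu'K=\sigma$, the bound $\|KY-\mathbb E_\sigma Y\|_\infty\le1/N$ holds everywhere, and $Kw$ is $((5N)^kA,\rho+d^{-2})$-spread.*

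**Lemma A.2.** *Let a state answer a set $X$ of at most $k$ queries by (5). Let $P$ be the resulting data and $\varphi'=\varphi\wedge P$.*

1. *Every active node satisfies $D_v(\varphi,\varphi')\le3k\beta_v$.*
2. *There is a state $(\mathcal T',\beta',\varphi')$ with $\mathcal T'\supseteq\mathcal T$, in which the old nodes have budgets $N^{-9}\beta_v$. It has one new node $v$, of budget $N^{-3}$, for each $x\in X$ with $a(x)>F(x)$. This node satisfies*
$$\mathbb E_v\big(a(x)-\ell_v^{\varphi'}(x)\big)_+\le5k/N .$$

### A. Proof of Lemma A.1: Averaging

Partition $[-3,1]^k$ into at most $(5N)^k$ boxes of side at most $1/N$. Let $\Omega_z$ be their preimages under $Y$ that have positive mass $\pi_z$. Set $\Omega'=\prod_z\Omega_z$, and let $K$ send the tuple $(\omega_z)_z$ to $\omega_z$ with probability $\pi_z$. The bound on $KY$ follows. Also, $\nu'K=\sigma$ whenever $\nu'$ has the marginals $\sigma(\cdot\mid\Omega_z)$. It remains to choose this coupling.

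Let $Z$ certify the spread of $w$. Resample $Z$ uniformly within its cell of a cubic grid whose cells have diameter $d^{-2}$. This preserves the density bound and adds at most $d^{-2}$ to $\rho$. Given $\Omega_z$, the density of $Z$ is now constant on each of finitely many cells, and is at most $A/(\pi_z\mathrm{vol}(\mathbb B))$.

Let $\Theta_z$ be the Knothe map from the uniform law on $(0,1)^d$ to this conditional law. Its $i$th coordinate at $t$ is the $t_i$-quantile of $Z_i$ given the preceding coordinates. That coordinate depends only on $t_1,\dots,t_i$ and increases strictly in $t_i$. Up to a null set, $(0,1)^d$ splits into finitely many boxes on which all the $\Theta_z$ are affine with positive diagonal Jacobians. On these boxes,
$$\det D\Theta_z\ge\pi_z\mathrm{vol}(\mathbb B)/A .$$

The map $\Theta=\sum_z\pi_z\Theta_z$ is injective: consider the first coordinate in which two arguments differ. The arithmetic–geometric mean inequality, applied to each diagonal entry, gives
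$$\det D\Theta\ge\prod_z(\det D\Theta_z)^{\pi_z}\ge\frac{\mathrm{vol}(\mathbb B)}{A}\prod_z\pi_z^{\pi_z}\ge\frac{\mathrm{vol}(\mathbb B)}{(5N)^kA}.$$
So $\Theta(t)$ has the required density bound when $t$ is uniform.

Given $t$, draw each $\omega_z$ from its conditional law given $\Omega_z$ and $Z=\Theta_z(t)$. Let $\nu'$ be the law of the tuple. It has the required marginals, and $\|Kw-\Theta(t)\|\le\rho+d^{-2}$. ∎

### B. Proof of Lemma A.2: Witnesses for an Epoch

**Tails.** For every active $v$, every $s\le3$ and every $x\in\mathbb B$,
$$\nu_v\big(\ell_v^\varphi(x)>a(x)+s\tau_v\big)\le\beta_vN^{-s}.$$
Otherwise, conditioning on this event would give an admissible $\sigma$ whose value in (5) exceeds $a(x)$. Since $\ell_v^\varphi(x)-a(x)\le2$, we obtain
$$\mathbb E_v\big(\ell_v^\varphi(x)-a(x)-s\tau_v\big)_+\le2\beta_vN^{-s}. \tag{6}$$

**Part 1.** Considering each term of the minimum in (1) gives
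$$b_v^\varphi-b_v^{\varphi'}\le e_P(\ell_v^\varphi)+I_v,\qquad I_v=K_v(b_p^\varphi-b_p^{\varphi'}), \tag{7}$$
with $I_0=0$. By (6), $\mathbb E_ve_P(\ell_v^\varphi)\le2k\beta_v$. By induction on the depth and (3),
$$\mathbb E_vI_v\le3kR_v\beta_p\le3kN^{-4}\beta_v. \tag{8}$$
Adding the two bounds proves Part 1.

**The shift $s=3$ never attains $a(x)$.** By (2), Jensen's inequality, (6) for the parent, and (3),
$$\mathbb E_v\big(\ell_v^\varphi(x)-a(x)-2\tau_v\big)_+\le2R_v\beta_p\le2N^{-4}\beta_v .$$
At the root, the left side is zero because $\tau_0=1$. Hence every $\sigma\le N^3\nu_v/\beta_v$ satisfies
$$\mathbb E_\sigma\ell_v^\varphi(x)-3\tau_v\le a(x)-\tau_v+2/N<a(x).$$

**Part 2.** Let $x\in X$ with $a(x)>F(x)$. Some triple $(p,s,\sigma)$ with $s\le2$ attains (5) at $x$. Apply Lemma A.1 to $(\Omega_p,\sigma)$, with the slopes $w_p$ and $Y=(\ell_p^\varphi(x'))_{x'\in X}$. Attach the result as a child $v$ of $p$, with $R_v=N^2/\beta_p$.

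Condition (3) holds because $R_v\beta_p'=N^{-7}=N^{-4}\beta_v'$. The spread constant of $w_v$ is at most
$$(5N)^{ki_v}N^2/\beta_0\le(5N)^{ki_v}\beta_v'/\beta_0',$$
so (4) holds as well.

Let $\ell^*=K_v\ell_p^\varphi-s\tau_p$. The triple $(p,s,\sigma)$ is admissible in (5) at every point and optimal at $x$. Therefore
$$\ell^*(x)\ge a(x)-1/N,\qquad \ell^*(x')\le a(x')+1/N\quad(x'\in X).$$
By concavity, $\ell^*$ obeys $\varphi$. It follows that $\ell^*-1/N$ obeys $\varphi'$.

Next, (7) gives $b_p^\varphi-b_p^{\varphi'}\le(s+1)\tau_p+\Gamma$, where
$$\Gamma=\sum_{x'\in X}\big(\ell_p^\varphi(x')-a(x')-(s+1)\tau_p\big)_++I_p .$$
Since $s+1\le3$, (6) and (8) give $\mathbb E_p\Gamma\le3k\beta_pN^{-s-1}$. Thus $\mathbb E_vK_v\Gamma=\mathbb E_\sigma\Gamma\le3k/N$. Using $\tau_p=2\tau_v$, we also have
$$K_v\ell_p^{\varphi'}+2\tau_v\ge\ell^*-K_v\Gamma .$$

Both terms of the minimum in (1) are now bounded below, so $\ell_v^{\varphi'}\ge\ell^*-1/N-K_v\Gamma$. Evaluating at $x$ and taking expectations gives the bound $(3k+2)/N\le5k/N$. ∎

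## Appendix B: Answering All Seeds Together

Fix the algorithm. We let it query its output forever after it terminates, so every seed always has a next query. The *position* of a seed is the list of its queries so far, ending with the unanswered one. A *class* consists of all seeds with a given position.

A class plays an *epoch* as follows. Its common query is answered, and its seeds split according to their next query. A largest part continues, and the other parts wait. This is repeated until $k$ answers have been given. An *$n$-epoch play* on a union $S$ of classes consists of one epoch for each class, followed by an $(n-1)$-epoch play on the seeds of that class.

Two facts follow from these rules.

- No position is ever a proper prefix of another current position. Each list of queries is therefore answered at most once, and the answers define part of an oracle.
- A seed that receives fewer than $k$ answers in an epoch moves to a class of at most half the size. This happens at most $r$ times to each seed.

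**Lemma B.1.** *Fix a floor $F$, a state $(\mathcal T,\beta,\varphi)$, a nonempty union $S$ of classes, and $n\ge0$. There are an $n$-epoch play on $S$, with data set $P$, and states $(\mathcal T^\xi,\beta^\xi,\varphi^\xi)$ for $\xi\in S$, with the following properties.*

1. *We have $\mathcal T^\xi\supseteq\mathcal T$, $|\mathcal T^\xi|\le|\mathcal T|+kn$, $\varphi^\xi\le\varphi$ and $\beta_0^\xi\ge\beta_0N^{-9n}/|S|$.*
2. *For every active $v\in\mathcal T$ and every $\xi\in S$,*
$$D_v(\varphi,\varphi^\xi)\le N^2\beta_v,\qquad \mathbb E_ve_P(\ell_v^\varphi)\le N^2\beta_v .$$
3. *If $\xi$ receives the answer $a$ to a query $x$ in this play, then either $a=F(x)$, or some $v\in\mathcal T^\xi$ satisfies*
$$\mathbb E_v\big(a-\ell_v^{\varphi^\xi}(x)\big)_+\le\delta/8 .$$
4. *The final functions almost respect the data of all seeds:*
$$\frac1{|S|}\sum_{\xi\in S}\sum_{v\in\mathcal T^\xi}\mathbb E_ve_P\big(\ell_v^{\varphi^\xi}\big)\le\frac{2n(|\mathcal T|+kn)}N .$$

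We prove the lemma by induction on $n$. For $n=0$, keep the given state and take $P=\emptyset$. For $n\ge1$, let $S_1,\dots,S_J$ be the classes in $S$, and put $\pi_j=|S_j|/|S|$.

### A. One Class under an Arbitrary Cap

Fix $j$ and any cap $\psi\le\varphi$. Let $S_j$ play one epoch against the answers (5) of the state $(\mathcal T,\pi_j\beta,\psi)$. Lemma A.2 gives a new state $(\mathcal T',\beta',\psi')$. Apply the induction hypothesis to this state and $S_j$. Let $P_j(\psi)$ be the data of all $n$ epochs.

Property 1 holds for the resulting states, since $\pi_j/|S_j|=1/|S|$.

Functions that obey $\psi'$ have no excess over the data of the first epoch. Lemma A.2 and the inductive Property 2 therefore give, for active $v\in\mathcal T$ and $\xi\in S_j$,
$$\max\big\{D_v(\psi,\varphi^\xi),\ \mathbb E_ve_{P_j(\psi)}(\ell_v^\psi)\big\}\le(3k+N^{-7})\pi_j\beta_v\le4k\pi_j\beta_v. \tag{9}$$
For the same reason, the inductive Property 4 gives
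$$\frac1{|S_j|}\sum_{\xi\in S_j}\sum_{v\in\mathcal T^\xi}\mathbb E_ve_{P_j(\psi)}\big(\ell_v^{\varphi^\xi}\big)\le\frac{2(n-1)(|\mathcal T|+kn)}N. \tag{10}$$

Property 3 holds by induction for the answers of the later epochs. For an answer $a>F(x)$ of the first epoch, let $v$ be its node from Lemma A.2. Then
$$\mathbb E_v\big(a-\ell_v^{\varphi^\xi}(x)\big)_+\le5k/N+D_v(\psi',\varphi^\xi).$$
If $v$ is active, the last term is at most $N^2\beta_v'=1/N$. Otherwise $v$ has depth $L+1$ and its parent $p$ is active. Then (2) and (3) give
$$D_v(\psi',\varphi^\xi)\le2\tau_v+R_vN^2\beta_p'\le2^{-L}+1/N .$$
In both cases, the total is at most $\delta/8$.

### B. The Fixed Point

Choose $\eta>0$ with $2\eta J\le\min_{v\in\mathcal T}\beta_v$. By the Arzelà–Ascoli theorem, the caps below $\varphi$ form a compact set in the uniform norm. Let $(\psi^\alpha)_\alpha$ be a finite $\eta$-net of this set. For every $\alpha$ and $j$, fix the play constructed above under $\psi^\alpha$.

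For a probability vector $\lambda=(\lambda_\alpha)$, define
$$\mathcal E_\lambda(w,b)=\sum_\alpha\lambda_\alpha\sum_{j=1}^Je_{P_j(\psi^\alpha)}\big(\langle w,\cdot\rangle+b\big),$$
$$\psi_\lambda(w)=\max\{b\le\varphi(w):\ \mathcal E_\lambda(w,b)\le1/N\}. \tag{11}$$
The function $\mathcal E_\lambda$ is jointly convex, nondecreasing and $J$-Lipschitz in $b$, and zero at $b=-2$. It also satisfies $\mathcal E_\lambda(w',b-\|w-w'\|)\le\mathcal E_\lambda(w,b)$. Hence $\psi_\lambda$ is a cap below $\varphi$.

The map $\lambda\mapsto\psi_\lambda$ is continuous in the uniform norm. Indeed, suppose that $|\mathcal E_\lambda-\mathcal E_{\lambda'}|\le\gamma/N$ on $\mathbb B\times[-2,0]$. By convexity, if $b\ge-2$ is feasible in (11) for $\lambda$, then $-2+(b+2)/(1+\gamma)$ is feasible for $\lambda'$. By symmetry, $\|\psi_\lambda-\psi_{\lambda'}\|_\infty\le2\gamma$.

Now map $\lambda$ to the probability vector proportional to
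$$\big((2\eta-\|\psi_\lambda-\psi^\alpha\|_\infty)_+\big)_\alpha .$$
At least one entry is at least $\eta$, so this is a continuous map of a simplex to itself. By Brouwer's theorem, it has a fixed point $\lambda$. Writing $\psi=\psi_\lambda$, we have
$$\|\psi-\psi^\alpha\|_\infty\le2\eta\qquad\text{whenever }\lambda_\alpha>0. \tag{12}$$

Draw $\alpha_1,\dots,\alpha_J$ independently from $\lambda$, and let $S_j$ use its play under $\psi^{\alpha_j}$. Together they form an $n$-epoch play on $S$, with data $P=\bigcup_jP_j(\psi^{\alpha_j})$. Properties 1 and 3 hold for every outcome.

### C. Proof of Property 2: The Cost of the Common Cap

Let $v\in\mathcal T$ be active. By (9) and (12), every outcome satisfies
$$\sum_j\mathbb E_ve_{P_j(\psi^{\alpha_j})}(\ell_v^\psi)\le4k\beta_v+2\eta J\le5k\beta_v. \tag{13}$$
Averaging over outcomes gives $\mathbb E_v\mathcal E_\lambda(w_v,b_v^\psi)\le5k\beta_v$.

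Consider the event $b_v^\psi=\psi(w_v)<\varphi(w_v)$. On this event, the second constraint in (11) is tight, so $\mathcal E_\lambda(w_v,b_v^\psi)=1/N$. By Markov's inequality, the event has $\nu_v$-probability at most $5kN\beta_v$. Outside it, (1) gives $b_v^\varphi-b_v^\psi\le K_v(b_p^\varphi-b_p^\psi)$. Since intercepts lie in $[-2,0]$,
$$D_v(\varphi,\psi)\le10kN\beta_v+R_vD_p(\varphi,\psi).$$
Induction on the depth and (3) yield $D_v(\varphi,\psi)\le11kN\beta_v$.

Combining this with (9), (12) and (13), both quantities in Property 2 are at most $(11kN+5k)\beta_v\le N^2\beta_v$.

### D. Proof of Property 4: Compatibility of the Classes

Fix $j$ and condition on $\alpha_j$. This fixes every function $\ell=\ell_v^{\varphi^\xi}(\omega)$ with $\xi\in S_j$, $v\in\mathcal T^\xi$ and $\omega\in\Omega_v$. Each such function obeys $\psi^{\alpha_j}$, so $\ell-2\eta$ obeys $\psi$. The other indices still have law $\lambda$. Hence (11) gives
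$$\mathbb E\Big[\sum_{j'\ne j}e_{P_{j'}(\psi^{\alpha_{j'}})}(\ell)\,\Big|\,\alpha_j\Big]\le\frac1N+2\eta J\le\frac2N .$$
Average over $\omega$, sum over the at most $|\mathcal T|+kn$ nodes, and add (10). This proves Property 4 in expectation over $(\alpha_1,\dots,\alpha_J)$. Some outcome therefore satisfies it, which completes the proof of Lemma B.1. ∎

## Appendix C: Proofs of the Theorems

### A. Proof of Theorem IV.3: Lower Bound

We play
$$m=\Big\lfloor\min\Big\{\frac1{(32\varepsilon)^2},\ \frac d{1000(r+\log d)}\Big\}\Big\rfloor\ge1$$
phases of $M$ epochs each. Every seed receives at least $k(mM-r)\ge kmM/2$ answers. Since $\log N\le5\Lambda$, this number exceeds $Q$ when $c$ is small. The output of every seed is therefore among its answered queries.

**Hidden directions.** Let $u_1,\dots,u_m$ be independent Gaussian vectors with mean zero and covariance $I/d$, with coordinates rounded toward zero to multiples of $d^{-2}$. The rounding makes the sample space countable, so all choices below are measurable. Put $U_i=u_1+\dots+u_i$ and $U_0=0$.

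The coordinates remain independent and symmetric, and their moment generating functions do not increase. For every fixed $w\in\mathbb B$ and $i\le j$,
$$\mathbb P\big(\langle w,U_j-U_i\rangle<-1/8\big)\le e^{-d/(128m)}\le2^{-r}d^{-7}. \tag{14}$$

The root slope $w_0$ is a uniform point of $\mathbb B$, with coordinates rounded toward zero to multiples of $d^{-3}$. It has mean zero and is $(1,d^{-2})$-spread. We require, for all $i\le m$,
$$\|U_i\|\le2\sqrt m,\qquad \nu_0\big(\langle w_0,U_i\rangle<-1/8\big)\le d^{-3}. \tag{15}$$
The first requirement fails with probability at most $1/4$, by Doob's inequality. The second fails with probability at most $md^{-4}$, by (14) and Markov's inequality. The construction stops as soon as any requirement fails.

**Phase $i$.** Let $y_i=-U_{i-1}/(2\sqrt m)$. Starting from $\varphi_0=0$ and $P_0=\emptyset$, define
$$\varphi_i=\varphi_{i-1}\wedge\big(P_{i-1}\cup\{(y_i,1/(16\sqrt m))\}\big).$$
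Let $F_i$ be the maximum of the constant $-1$ and all affine pieces selected in earlier phases. Apply Lemma B.1 to all seeds, at their current positions, with $n=M$, floor $F_i$, cap $\varphi_i$, and the tree consisting of the root with budget $N^{-3}$. Let $P_i$ be the resulting data. This play depends only on $u_1,\dots,u_{i-1}$.

Call $\xi$ *good in phase $i$* if its inner sum in Property 4 is at most $\delta/8$. The average of these sums is at most $d^3/N=\delta/d^2$. So at most a fraction $8/d^2$ of the seeds are not good in this phase.

Take a good seed and one of its pairs $(x,a)$ in this phase with $a>F_i(x)$. Let $v$ be the node given by Property 3. By Markov's inequality, with $\nu_v$-probability at least $3/4$, the function $\ell=\ell_v^{\varphi^\xi}$ satisfies
$$\ell(x)\ge a-\delta,\qquad e_{P_i}(\ell)\le\delta. \tag{16}$$
Let $W$ be the set of slopes of these functions. By (4) and Property 1, $w_v$ is $(A,1/d)$-spread with
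$$A\le(5N)^{k(L+1)}N^{9M}2^r\le e^{d/20}.$$
Consequently, $\mathrm{vol}(W+\mathbb B/d)\ge\frac34e^{-d/20}\mathrm{vol}(\mathbb B)$.

Urysohn's inequality [18] states that the spherical mean of the support function of a compact set $V$ is at least $(\mathrm{vol}\,V/\mathrm{vol}\,\mathbb B)^{1/d}$. For an unrounded Gaussian vector $u$ as above and large $d$, it gives $\mathbb E\max_{w\in W}\langle w,u\rangle\ge0.9$. This maximum is $1$-Lipschitz in $u$. By Gaussian concentration, it is below $0.6$ with probability at most $e^{-0.045d}$.

Since $W$ is independent of $u_i$, except with this probability we can select a piece $\ell$ that satisfies (16) and whose slope $w$ satisfies
$$\langle w,u_i\rangle\ge1/2. \tag{17}$$
The selected slope depends only on $u_1,\dots,u_i$. By (14), except with probability $2^{-r}d^{-7}$, it also satisfies
$$\langle w,U_m-U_i\rangle\ge-1/8. \tag{18}$$
At most $2^rd^3$ pieces are selected over all phases. A union bound shows that (15), (17) and (18) all hold with positive probability. Fix such an outcome.

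**The objective and the oracle.** Let $f$ be the maximum of $-1$ and all selected pieces. It is convex and $1$-Lipschitz.

Every $(x,a)\in P_i$ satisfies $f(x)\le a+\delta$. For earlier pieces, this follows from $a\ge F_i(x)$. For pieces of phase $i$, it follows from (16). Later pieces obey a cap on which $P_i$ was imposed.

Suppose that $\xi$ is good in every phase. Each of its pairs also satisfies $f(x)\ge a-\delta$, either by (16) or because $a=F_i(x)$. Define the oracle to give the recorded answers on the query lists of these seeds, and exact values on all other lists. This is a $\delta$-oracle for $f$, and these seeds follow their recorded runs. They form a fraction at least $1-8/d$ of all seeds.

**The error.** Let $\mu_i=\mathbb E_0\varphi_i(w_0)$. Property 2 at the root gives $\mathbb E_0e_{P_i}(\ell_0^{\varphi_i})\le1/N$. Together with (15), this yields
$$\mu_{i+1}\ge\mu_i-1/N-d^{-3},\qquad \mu_1=0 .$$
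Since $w_0$ has mean zero, the same bound on the excess shows that every answer in phase $i$ is at least $\mu_i-1/N\ge-1/d$. A seed that is good in every phase therefore has
$$f(\hat x)\ge-1/d-\delta .$$

Now let $x^*=-U_m/(2\sqrt m)\in\mathbb B$. A piece $\ell$ of phase $i$ obeys $\varphi_i$, so $\ell(y_i)\le1/(16\sqrt m)$. By (17) and (18),
$$\ell(x^*)=\ell(y_i)-\frac{\langle w,u_i\rangle+\langle w,U_m-U_i\rangle}{2\sqrt m}\le-\frac1{8\sqrt m}.$$
Thus $f(x^*)\le-1/(8\sqrt m)$. Each of $1/d$, $\delta$ and $\varepsilon$ is at most $1/(32\sqrt m)$. We conclude that
$$f(\hat x)-f(x^*)\ge\frac1{16\sqrt m}>\varepsilon. \qquad ∎$$

### B. Proof of Theorem IV.4: Upper Bounds

**The outer method.** Call $g$ *valid* at $x\in\mathcal C$ if $\|g-v\|\le\kappa$ for some subgradient $v$ at a point within $2\kappa$ of $x$. A valid vector satisfies $\|g\|\le2$ and
$$f(z)\ge f(x)+\langle g,z-x\rangle-6\kappa\qquad(z\in\mathbb B). \tag{19}$$
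Suppose that all $g_t$ are valid, and let $x^\circ$ minimize $f$ over $\mathcal C$.

Projected subgradient descent from the origin, with step $1/(2\sqrt T)$, gives $\frac1T\sum_t\langle g_t,x_t-x^\circ\rangle\le2/\sqrt T$. For $T\ge4/\kappa^2$, (19) shows that some iterate has value at most $f(x^\circ)+7\kappa$.

The center-of-gravity method keeps the half-space $\langle g_t,z-x_t\rangle\le0$. If $g_t=0$, it stops, and $x_t$ is $6\kappa$-optimal. Otherwise, by Grünbaum's inequality [19], the cut keeps at most a fraction $1-1/e$ of the volume. After $O(d\log(1/\kappa))$ cuts, some point $z$ of $x^\circ+\frac\kappa2(\mathcal C-x^\circ)$ has been removed. At that step, (19) gives $f(x_t)\le f(z)+6\kappa\le f(x^\circ)+7\kappa$.

Since $f(x^\circ)\le\min_{\mathbb B}f+2\kappa$, the output has error at most $9\kappa+2\delta\le\varepsilon$ in both cases. It remains to compute valid vectors.

**Part 1.** The hypothesis gives $\delta\le\kappa h/(8d)$. Define
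$$\Delta_i(y)=f(y+he_i)+f(y-he_i)-2f(y)\ge0 .$$
The test in Algorithm 1 measures $\sum_i\Delta_i(y)$ with error at most $4d\delta\le\kappa h/2$.

The $i$th coordinate of a subgradient $v$ at $y$ lies between the backward and forward difference quotients. If the test passes, then
$$\|g_t-v\|\le\sum_i\frac{\Delta_i(y)}{2h}+\frac{d\delta}h\le\kappa .$$
Since $\|y-x_t\|\le2\kappa$, the vector $g_t$ is valid. All queries lie in $\mathbb B$.

Call $z$ *good* for $x'\in\mathcal N$ if $\sum_i\Delta_i(x'+hz)\le\kappa h/2$. A good perturbation always passes the test. Along a grid line in direction $e_i$, the values $\Delta_i$ telescope to at most $2h$. For uniform $z$, we therefore have $\mathbb E\sum_i\Delta_i\le2hd/q$. So at most a fraction $4d/(\kappa q)\le1/4$ of the perturbations are not good for $x'$.

The nontrivial eigenvalues of the Margulis expander have absolute value at most $5\sqrt2<8$ [17]. By the expander Chernoff bound [20], a walk of length $H$ from a uniform vertex spends at least half of its steps in a fixed set of density at most $1/4$ with probability at most $Ce^{-cH}$. A union bound over $\mathcal N$ shows that, with probability at least $5/6$, at least half of the table is good for each net point.

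Fix such a table. Each fresh index is independent of the past, so each attempt passes with conditional probability at least $1/2$. Without the abort rule, the expected number of attempts is at most $2T$. The algorithm thus aborts with probability at most $1/6$, and it is $\varepsilon$-accurate.

It makes $O(dT)$ queries. Its number of random bits is at most
$$d\log_2q+3H+12T\log_2H=O\big(d\log(d/\varepsilon)\log(1/\varepsilon)\big).$$

**Part 2.** Suppose that every subgradient on the ball $B(y,\rho)$ is within $\gamma\le1$ of a known vector $g$. We show how to halve $\gamma$ on a smaller ball with $O(d^2)$ queries. Put $t=\gamma/\sqrt d$ and $h=\rho/(40d)$, and assume that $\delta\le th/64$. For $n\in\mathbb Z^d$, let
$$\Psi(n)=f(y+hn)-f(y)-h\langle g,n\rangle-\frac{th}8\|n\|^2 .$$
Starting from $n=0$, move to a neighbor $n\pm e_i$ whenever the observed increase of $\Psi$ exceeds $th/8$.

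Each move increases $\Psi$ by at least $th/16$. While $\|n\|\le40d$, we have $\Psi(n)\le h\gamma\|n\|-th\|n\|^2/8\le2thd$. The search therefore ends within $32d$ moves, each of which costs $O(d)$ queries.

At the final point, put $y'=y+hn$ and $g'=g+tn/4$. No neighbor increases $\Psi$ by more than $5th/32$, so
$$f(y'\pm he_i)-f(y')\le\pm hg_i'+9th/32 .$$
Let $\rho'=th/16$, so that $B(y',\rho')\subseteq B(y,\rho)$. A subgradient $v$ at any point of $B(y',\rho')$ satisfies
$$f(y'\pm he_i)-f(y')\ge\pm hv_i-2\rho' .$$
These inequalities give $|v_i-g_i'|\le t/2$ for every $i$, and hence $\|v-g'\|\le\gamma/2$.

Start from $y=x$, $\rho=\kappa$, $g=0$ and $\gamma=1$. After $\lceil\log_2(1/\kappa)\rceil$ halvings, we obtain a valid vector at $x$, at a cost of $O(d^2\log(1/\varepsilon))$ queries. Each halving multiplies the radius by $\gamma/(640d^{3/2})$, where $\gamma\ge\kappa$. All the conditions $\delta\le th/64=\rho'/4$ therefore follow from $\delta\le(\varepsilon/d)^{C\log(1/\varepsilon)}$. ∎
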